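# Backward Induction in Algebraic Markov Decision Processes: A Proof by Removing the Last Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Perny, Spanjaard and Weng showed that backward induction computes the non-dominated policy values of a finite algebraic Markov decision process at a finite horizon. Their result assumes that rewards lie in an idempotent semiring, that plausibilities lie in a second semiring, and that the generalized expectation satisfies five compatibility conditions. Their proof reduces the question to a path problem over a semiring of functions on antichains and invokes the path algebra of Minoux. We prove the same result directly, for partial as well as complete orders. One identity absorbs the last step of a policy into a terminal reward. Together with monotonicity, it gives a decreasing chain of sets leading from all policy values to the output of the algorithm. The proof covers both forms of the algorithm and uses no outside result.

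## 1 Introduction

Backward induction is the basic method for planning under uncertainty at a finite horizon [Puterman, 1994]. It is natural to ask whether it stays correct when rewards are not numbers, uncertainty is not probabilistic, or preferences are incomplete. The Algebraic Markov Decision Processes (AMDPs) of [Perny *et al.*, 2005] treat these variations together, using plausibility measures [Friedman and Halpern, 1995] and generalized expectation [Chu and Halpern, 2003]. The main result of that paper, reached in its Section 4, concerns finite AMDPs satisfying five conditions $(C_1)$–$(C_5)$. It says that a set-valued backward induction returns exactly the non-dominated policy values at any finite horizon.

The original proof first evaluates policies recursively. It then makes the antichains of value vectors into a semiring, shows that the Bellman updates preserve its addition, and applies the results of [Minoux, 1977] to a graph of decision rules. A further argument justifies the efficient form of the algorithm. Our proof is simpler in three respects:

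• *No auxiliary structure is built.* The graph, the semiring of antichains, the semiring of functions and Minoux's results all disappear.

• *The only calculation concerns one transition.* The original proof removes the first step of a policy, and must move a reward across an expectation over whole histories. We remove the last step, so rewards cross only an expectation over the next state.

• *One chain of sets proves optimality.* We need not identify the intermediate sets as optimal for shorter horizons, or show that updating commutes with taking maximal elements. Maximal elements are identified once, at the end, for both forms of the algorithm.

The underlying ideas are classical. Monotone maps acting on a terminal reward are the basis of abstract dynamic programming [Bertsekas, 1977]. Summing out the last variable is variable elimination, developed algebraically in [Pralet *et al.*, 2007] and, for partially ordered utilities, in [Wilson and Marinescu, 2020]. Dynamic programming with partially ordered returns goes back to [Brown and Strauch, 1964] and [Henig, 1985], and what we call pruning is the thinning of [Bird and de Moor, 1997]. Our contribution is to combine these ideas into the shortest proof of this theorem that we know.

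The closest later correctness proofs have a different scope. [Brede and Botta, 2021] treat monadic uncertainty with a total preorder on values, and [Rosas *et al.*, 2026] treat real-valued aggregations of uncertainty. Both rely on a first-step recursion for policy values. [Mifrani, 2023] treats Pareto dominance under ordinary expectation. He also shows that keeping a separate Pareto set for each state can produce values attained by no Markov policy, a difficulty that does not arise for the sets of state-indexed vectors used here.

Section 2 illustrates the argument on a standard MDP. Section 3 defines AMDPs and proves the identity, and Section 4 proves the theorem. Section 5 records which assumptions were used and gives two examples.

## 2 Removing the Last Step in MDPs

Suppose that a standard MDP pays a terminal reward $x(s)$ when it stops in state $s$. Once the last decision rule is chosen, the last step can be replaced by a new terminal reward: the immediate reward plus the expectation of $x$. Moreover, raising the terminal reward cannot hurt, whatever the earlier decisions are. We may therefore shorten the horizon one step at a time, discarding dominated terminal rewards as we go.

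**Example 1** (data from [Perny *et al.*, 2005]). *There are two states and two actions. Action $a^i$ keeps state $s^i$ in place, and in the other two cases the next state is uniform. Actions $a^1,a^2$ earn $8,7$ in $s^1$ and $12,11$ in $s^2$. At horizon $2$ there are sixteen policies.*

*Removing the last step gives the terminal rewards $(8,12)$, $(8,11)$, $(7,12)$ and $(7,11)$, of which only the first need be kept. Four policy values survive: $(16,22)$, $(16,23)$, $(17,22)$ and $(17,23)$. Removing the remaining step turns these into terminal rewards, and only $(17,23)$ is kept.*

The set of surviving policy values shrinks at each stage, and everything that leaves it is dominated by something that stays. The general proof follows the same course.

## 3 Algebraic Markov Decision Processes

We use the model of [Perny *et al.*, 2005]. Rewards lie in a semiring $(V,\oplus_V,\otimes_V,\mathbf 0_V,\mathbf 1_V)$ whose addition is idempotent. It is partially ordered by
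$$x\succeq y\iff x\oplus_V y=x .$$
Plausibilities lie in a semiring $(P,\oplus_P,\otimes_P,\mathbf 0_P,\mathbf 1_P)$. Neither product is assumed commutative. Expectations are formed with an associative and commutative operation $\boxplus$ on $V$, and a map $\boxtimes:P\times V\to V$ such that $\mathbf 1_P\boxtimes x=x$.

An AMDP consists of a set $S$ of $n\ge1$ states, a set $A$ of $m\ge1$ actions, rewards $R(s,a)\in V$, and plausibility distributions $T(s,a,\cdot)$ on $S$. The five conditions are:

$(C_1)\quad p\boxtimes(x\oplus_V y)=(p\boxtimes x)\oplus_V(p\boxtimes y)$

$(C_2)\quad x\boxplus(y\oplus_V z)=(x\boxplus y)\oplus_V(x\boxplus z)$

$(C_3)\quad p\boxtimes(q\boxtimes x)=(p\otimes_P q)\boxtimes x$

$(C_4)\quad \sum^{\boxplus}_i p_i\boxtimes(x\otimes_V y_i)=x\otimes_V\sum^{\boxplus}_i p_i\boxtimes y_i$

$(C_5)\quad p\boxtimes(x\boxplus y)=(p\boxtimes x)\boxplus(p\boxtimes y)$

Here $p,q\in P$ and $x,y,z,y_i\in V$ are arbitrary. We require $(C_4)$ only when $(p_i)$ is one of the distributions $T(s,a,\cdot)$. This is weaker than the original condition, which is stated for all weights and in that form fails even for ordinary expectation.

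Let $\Delta=A^S$ be the set of decision rules. A $t$-step policy is a sequence $\pi=(\delta_t,\dots,\delta_1)\in\Delta^t$, with $\delta_t$ applied first. We write $(\pi,\delta)$ for $\pi$ followed by $\delta$. The set $\Gamma^\pi(s)$ of histories of $\pi$ from $s$ consists of the sequences $\gamma=(s_t,a_t,\dots,s_1,a_1,s_0)$ with $s_t=s$ and $a_i=\delta_i(s_i)$. Put
$$\begin{aligned}
\mathrm{Pl}(\gamma)&=T(s_t,a_t,s_{t-1})\otimes_P\cdots\otimes_P T(s_1,a_1,s_0),\\
R(\gamma)&=R(s_t,a_t)\otimes_V\cdots\otimes_V R(s_1,a_1),
\end{aligned}$$
where empty products equal $\mathbf 1_P$ and $\mathbf 1_V$. The value of $\pi$ is the vector $v^\pi\in V^S$ given by
$$v^\pi(s)=\sum\nolimits^{\boxplus}_{\gamma\in\Gamma^\pi(s)}\mathrm{Pl}(\gamma)\boxtimes R(\gamma).$$
Vectors are compared componentwise, and $x$ *dominates* $y$ if $x\succeq y$. (Including or omitting histories of plausibility $\mathbf 0_P$ makes no difference in the original setting, where an expectation may be summed over any set containing the support.)

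For $x\in V^S$, the one-step updates are
$$g_s^a(x)=R(s,a)\otimes_V\sum\nolimits^{\boxplus}_{s'\in S}T(s,a,s')\boxtimes x(s'),
\qquad f^\delta(x)(s)=g_s^{\delta(s)}(x).$$

Our one additional object is the value of $\pi$ with terminal reward $x\in V^S$:
$$F^\pi(x)(s)=\sum\nolimits^{\boxplus}_{\gamma\in\Gamma^\pi(s)}\mathrm{Pl}(\gamma)\boxtimes\big(R(\gamma)\otimes_V x(s_0)\big),$$
where $s_0$ is the last state of $\gamma$. For the empty policy, $F^\pi$ is the identity. For every policy, $F^\pi(\mathbf 1)=v^\pi$, where $\mathbf 1=(\mathbf 1_V,\dots,\mathbf 1_V)$.

**Proposition 1** *Under $(C_1)$ and $(C_2)$, every $F^\pi$ is non-decreasing.*

**Proof.** A map $h$ that preserves $\oplus_V$ is non-decreasing, since $x=x\oplus_V y$ gives $h(x)=h(x)\oplus_V h(y)$. By semiring distributivity, $(C_1)$ and $(C_2)$, this applies to $r\otimes_V\cdot$, to $p\boxtimes\cdot$, and to each argument of the commutative operation $\boxplus$. The map $F^\pi$ is composed of these operations. ■

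**Proposition 2** *Under $(C_3)$, $(C_4)$ and $(C_5)$, $F^{(\pi,\delta)}=F^\pi\circ f^\delta$ for every policy $\pi$ and decision rule $\delta$.*

**Proof.** A history of $(\pi,\delta)$ is a history $\gamma$ of $\pi$, ending in some state $u$, followed by the action $a=\delta(u)$ and an arbitrary state $s'$. Write $p=\mathrm{Pl}(\gamma)$ and $r=R(\gamma)$. The terms of $F^{(\pi,\delta)}(x)(s)$ that extend $\gamma$ add up to
$$\begin{aligned}
&\sum\nolimits^{\boxplus}_{s'}\big(p\otimes_P T(u,a,s')\big)\boxtimes\big(r\otimes_V R(u,a)\otimes_V x(s')\big)\\
&\quad=p\boxtimes\sum\nolimits^{\boxplus}_{s'}T(u,a,s')\boxtimes\big(r\otimes_V R(u,a)\otimes_V x(s')\big)&&\text{by }(C_3),(C_5)\\
&\quad=p\boxtimes\big(r\otimes_V g_u^a(x)\big)&&\text{by }(C_4).
\end{aligned}$$
This is the term of $\gamma$ in $F^\pi(f^\delta(x))(s)$. Sum over $\gamma$. ■

## 4 Backward Induction for AMDPs

Let $M(X)$ denote the set of maximal elements of $X$. The algebraic Jacobi algorithm of [Perny *et al.*, 2005] starts from $V_0=\{\mathbf 1\}$ and evaluates the algebraic Bellman equations
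$$V_t=M\Big(\bigcup_{\delta\in\Delta}M\big(f^\delta(V_{t-1})\big)\Big).\tag{1}$$
Its efficient form chooses actions state by state:
$$V_t=M\Big(\bigcup_{x\in V_{t-1}}\ \prod_{s\in S}M\big(\{g_s^a(x):a\in A\}\big)\Big).\tag{2}$$
In either form, $M$ may also be applied to partial unions as they are accumulated. All these sets are finite.

Call $Y$ a *pruning* of $X$ if $Y\subseteq X$ and every element of $X$ is dominated by an element of $Y$. Directly from the definition, this relation is transitive and is preserved by unions and Cartesian products. If $X$ is finite, $M(X)$ is a pruning of $X$.

**Theorem 1** *Consider an AMDP satisfying $(C_1)$–$(C_5)$, and compute the sets $V_t$ by (1) or by (2). For every horizon $H\ge0$,*
$$V_H=M\big(\{v^\pi:\pi\in\Delta^H\}\big).$$

**Proof.** For a fixed $x$, the vectors $f^\delta(x)$ form the product $\prod_s\{g_s^a(x):a\in A\}$. Hence deleting every $M$ from the right-hand side of (1) or (2) leaves the same set,
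$$U_t=\{f^\delta(x):\delta\in\Delta,\ x\in V_{t-1}\}.$$
In both cases, therefore, $V_t$ is a pruning of $U_t$.

For $0\le t\le H$, define
$$W_t=\{F^\pi(x):\pi\in\Delta^{H-t},\ x\in V_t\}.$$
Then $W_0$ is the set of values of all $H$-step policies, and $W_H=V_H$. For $t\ge1$, removing the last step by Proposition 2 gives
$$W_{t-1}=\{F^\pi(y):\pi\in\Delta^{H-t},\ y\in U_t\}.$$
Since $V_t$ is a pruning of $U_t$ and each $F^\pi$ is non-decreasing, $W_t$ is a pruning of $W_{t-1}$. Following the chain
$$W_0\supseteq W_1\supseteq\cdots\supseteq W_H=V_H,$$
we find that $V_H$ is a pruning of $W_0$.

A maximal element of $W_0$ is dominated by an element of $V_H\subseteq W_0$, and so equals it. Conversely, let $y\in V_H$ and $y\preceq z\in W_0$. Then $y\preceq z\preceq y'$ for some $y'\in V_H$. Distinct elements of $V_H$ are incomparable, so $y=y'=z$. Thus $V_H=M(W_0)$. ■

To recover optimal policies, store with each $y\in V_t$ a pair $(\delta,x)\in\Delta\times V_{t-1}$ such that $y=f^\delta(x)$. Tracing these pairs back from $y\in V_H$ gives $y=f^{\delta_H}\circ\cdots\circ f^{\delta_1}(\mathbf 1)$. By repeated use of Proposition 2, this is the value of $(\delta_H,\dots,\delta_1)$.

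If $V$ is completely ordered, every factor in (2) is a singleton, and by induction so is every $V_t$. The single vector in $V_H$ then dominates all policy values. Each step evaluates $mn$ quantities $g_s^a(x)$, so (2) takes $O(Hmn^2)$ algebraic operations and comparisons. This is the polynomial bound asserted in [Perny *et al.*, 2005].

## 5 Examples

The proof never used $\oplus_P$ or $\mathbf 0_V$, and it used $\oplus_V$ only to obtain monotonicity. It therefore gives slightly more.

**Proposition 3** *Theorem 1 remains true when $P$ is only a monoid and $V$ is only a partially ordered set with a binary operation $\otimes_V$ and a distinguished element $\mathbf 1_V$, provided that:*

1. *$\boxplus$ is associative and commutative, and $\mathbf 1_P\boxtimes x=x$;*
2. *$r\otimes_V y$, $p\boxtimes y$ and $z\boxplus y$ are non-decreasing in $y$ (in place of $(C_1)$ and $(C_2)$);*
3. *$(C_3)$ and $(C_5)$ hold, and $(C_4)$ holds for the distributions $T(s,a,\cdot)$ whenever $x$ is an immediate reward;*
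4. *the reward of a history is defined as $R(s_t,a_t)\otimes_V(\cdots\otimes_V(R(s_1,a_1)\otimes_V\mathbf 1_V))$.*

**Proof.** In the definition of $F^\pi$, use the nested product of item 4 with $x(s_0)$ in place of $\mathbf 1_V$. Item 2 gives the conclusion of Proposition 1. In the last equality of the proof of Proposition 2, apply $(C_4)$ once for each immediate reward, from the outermost inwards. The proof of Theorem 1 is unchanged. ■

With ordinary probabilities and expectation, this covers two models that do not directly form semirings.

• *Discounted MDPs.* Take $V=\mathbb R$, $\mathbf 1_V=0$ and $r\otimes_V y=r+\beta y$, where $0<\beta<1$. This model is listed among the instances in [Perny *et al.*, 2005], although $\otimes_V$ is not associative. The nested product is the usual discounted sum, and $(C_4)$ holds because probabilities sum to one.

• *Multicriteria MDPs.* Take $V=\mathbb R^k$, $\mathbf 1_V=0$ and $\otimes_V=+$. Let $x\succeq y$ mean $x-y\in K$, where $K$ is a convex cone with $K\cap(-K)=\{0\}$. Pareto dominance and lexicographic orders are of this form. Addition and multiplication by a probability preserve the order, and the remaining conditions follow from linearity. Rewards need not be encoded as sets of vectors.

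## 6 Conclusion

For finite AMDPs satisfying $(C_1)$–$(C_5)$, the correctness of finite-horizon backward induction follows from two facts. The last step of a policy can be absorbed into a terminal reward, and policy values are non-decreasing in that reward. Neither fact needs path algebra. As in the original theorem, optimality is among deterministic Markov policies, and the polynomial bound requires a completely ordered reward scale. Infinite horizons, where there is no last step to remove, would need additional assumptions.
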